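# The copy complexity of quantum gradient descent for constrained polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gradient descent stores a point of the unit sphere in the amplitudes of a state and spends copies of that state to move it. For a homogeneous polynomial of degree $2p$, the algorithm of Rebentrost et al. performs $T$ steps to accuracy $\delta$ with a number of copies that grows as $\delta^{-4T}$. We give an algorithm that pays for the accuracy only once, and whose cost depends on the total step length $\tau$ rather than on the number of steps. Let $\Lambda$ bound the norm of the coefficient matrix. For fixed $p\ge2$ and small steps, we prove that
$$\Theta\big(e^{2\lambda_p\Lambda\tau}/\delta^2\big)\ \text{copies},\qquad \lambda_p=p+\sqrt{3p^2-2p},$$
are sufficient and, in the worst case, necessary. The algorithm measures all copies collectively and discards a few at a time. It applies to every admissible step-size schedule, needs no assumption on the errors, and has gate complexity logarithmic in the dimension.

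## 1. Introduction

Many optimization problems in high dimensions are solved by repeating a simple nonlinear update. A quantum computer can hold an $N$-dimensional candidate solution in $\log N$ qubits, but a nonlinear update of an unknown state requires several copies of it. If each step uses up several copies to make one, the cost multiplies from step to step.

Rebentrost, Schuld, Wossnig, Petruccione and Lloyd [1] studied projected gradient descent for a homogeneous polynomial of degree $2p$ on the sphere. Their result on multiple steps prepares the $T$-th iterate to accuracy $\delta$ from
$$O\big(p^{5T}\Lambda_D^{2T}/\delta^{4T}\big)\tag{1}$$
copies of the initial state, where $\Lambda_D$ bounds their gradient operator. It assumes that the step sizes satisfy $T\max_t\eta_t=O(1)$ and that the errors of different copies are independent and random. Later work treats more general polynomials [2] and uses block encodings to make each step cheaper, with polylogarithmic dependence on the accuracy per step if the preparation circuit can be inverted [3, 4]. Circuit depth can also be traded for width [5]. These constructions call the previous step several times, so their total cost remains exponential in $T$.

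The same difficulty arises for nonlinear differential equations. Lloyd et al. [6] proposed keeping the copies and evolving them in a mean-field limit, with a heuristic error analysis. Copies are also reused in the imaginary-time protocols of [7], which concern $p=1$. Brüstle and Wiebe [8] give upper and lower bounds exponential in time for norm-preserving equations with bounded linear coefficients acting on tensor powers of the state. Written in that form, our gradient has a coefficient norm that can grow with $N$. Ito, Hakoshima and Fujii [9] treat flows that include ours with $\exp(e^{O(\tau)}/\delta)$ calls to the preparation circuit and its inverse. They obtain a tight bound for a family of one-qubit Gross–Pitaevskii trajectories.

Here we replace (1) by
$$O\Big(\frac{p^2}{\delta^2}\prod_{t<T}\big(1+2\lambda_p\Lambda\eta_t+Cp^5\Lambda^2\eta_t^2\big)\Big),\tag{2}$$
where $C$ is an absolute constant, and we remove both assumptions. In the regime $T\max_t\eta_t=O(1)$ of [1], with $p$ and $\Lambda$ fixed, this is $O(1/\delta^2)$ copies for any number of steps. For constant step size we also prove the lower bound $c_p(1+\lambda_p\Lambda\eta)^{2T}/\delta^2$. Both the power of $\delta$ and the constant $2\lambda_p$ in (2) are therefore optimal.

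The algorithm builds on the reuse of copies proposed in [6] and on the familiar fact that many-body loss damps a condensate nonlinearly. We track the error by counting particles outside the desired state, following Pickl [10], and we use the excitation decomposition of Lewin, Nam, Serfaty and Solovej [11]. The main new estimate bounds the growth of this count with the exact constant, for arbitrary symmetric states. A Hamilton–Jacobi equation then turns a finite gradient step into a loss process without discretization error. The lower bound combines the amplification of small differences, as in [8, 12], with the random-sign averaging used for pseudorandom states [13].

## 2. Problem statement

### 2.1 Homogeneous polynomials

Let $p\ge2$. Let $A$ be a real symmetric $N^p\times N^p$ matrix with $\|A\|\le\Lambda$ and at most $s_A$ nonzero entries per row. The objective is
$$f(x)=\tfrac12\langle x^{\otimes p},Ax^{\otimes p}\rangle,\qquad x\in\mathbb R^N.$$
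For a real operator $B$ on $m$ tensor factors and a unit vector $x$, write
$$E_B(x)=\langle x^{\otimes m},Bx^{\otimes m}\rangle,\qquad g_B(x)=\tfrac12\operatorname{grad}E_B(x),$$
where grad is the gradient on the sphere. These quantities depend only on the symmetric part of $B$. For symmetric $B$,
$$g_B(x)=\sum_{a=1}^m\big(x^{\mathsf T}\otimes\cdots\otimes I_a\otimes\cdots\otimes x^{\mathsf T}\big)Bx^{\otimes m}-mE_B(x)\,x.\tag{3}$$
Thus $|g_B|\le m\|B\|$ and $\nabla f(x)=pE_A(x)x+g_A(x)$.

We put $\lambda_m=m+\sqrt{3m^2-2m}$. The origin of this constant is geometric. When $x$ moves on a great circle at unit speed, $x^{\otimes m}$ has squared speed $m$ and acceleration of norm $\sqrt{3m^2-2m}$. Hence $\lambda_p\Lambda$ bounds the curvature of $f$ on the sphere. For $m\ge2$ we have $1+\sqrt2\le\lambda_m/m\le1+\sqrt3$.

### 2.2 Spherical constraints

Projected gradient descent is the iteration
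$$x^{(t+1)}=\frac{x^{(t)}-\eta_t\nabla f(x^{(t)})}{|x^{(t)}-\eta_t\nabla f(x^{(t)})|}.\tag{4}$$
We call the step sizes $\eta_t>0$ *admissible* if $\eta_t|\nabla f(x^{(t)})|\le1/2$ for all $t$. This follows from the step-size condition of [1]. It always holds if $\eta_t\le1/(2p\Lambda)$. The total step length is $\tau=\sum_{t<T}\eta_t$.

**Problem 1.** Given copies of a real unit vector $|x^{(0)}\rangle$ and admissible step sizes, prepare a state $\rho$ with
$$1-\langle x^{(T)}|\rho|x^{(T)}\rangle\le\delta^2.$$

Up to a factor $\sqrt2$, this means that a purification of $\rho$ lies within Euclidean distance $\delta$ of $|x^{(T)}\rangle$ times an ancilla state. It implies trace distance at most $\delta$. We do not assume convexity or that $x^{(0)}$ is near a minimum.

## 3. Quantum gradient descent algorithm

### 3.1 Data input model

We use the input model of [1], with $N$ a power of two.

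**Oracle 1 (Initial state).** Each call supplies one register in the state $|x^{(0)}\rangle$.

**Oracle 2 (Coefficients).** The map $|j,k,0\rangle\mapsto|j,k,A_{jk}\rangle$ is available as a reversible operation.

**Oracle 3 (Sparsity pattern).** So is the map $|j,l\rangle\mapsto|j,k(j,l)\rangle$, where $k(j,l)$ is the position of the $l$-th nonzero entry of row $j$.

Oracle 1 is called only at the start and is never inverted. A state of $n$ registers is called *symmetric* if it is supported on $\operatorname{Sym}^n(\mathbb C^N)$. For a unit vector $x$, let
$$q=I-xx^{\mathsf T},\qquad Q=Q_x=\frac1n\sum_{i=1}^nq_i.$$
In a symmetric state, $\alpha=\langle Q\rangle$ is the infidelity of any one register with $x$. Constants in this section and in Appendices A and B are absolute.

### 3.2 Moving along the gradient

Fix $\beta=9/10$. Let $B$ be a real symmetric operator on $m$ registers with $\|B\|\le\beta$. Let $\mathcal S$ be the set of ordered $m$-tuples of distinct registers, and let $\hat B$ be the average of $B_S$ over $S\in\mathcal S$. A *loss round* for $B$ is the measurement with Kraus operators
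$$K_0=\sqrt{\frac{I-\hat B}{2}},\qquad K_S=\sqrt{\frac{I+B_S}{2|\mathcal S|}}\quad(S\in\mathcal S),\tag{5}$$
followed by the removal of $m$ registers. After outcome $S$ we discard the registers in $S$. After outcome $0$ we discard the first $m$. No outcome is postselected, and a symmetric input gives a symmetric output. Lemma 2 in Appendix A gives a circuit.

**Result 1 (Loss round).** *Let $m\ge2$ and $n\ge50m$. Consider a symmetric state of $n$ registers with one-register marginal $\rho_1$. Let $x$ be a real unit vector, and let $\alpha,\alpha'$ be the infidelities with $x$ before and after a loss round for $B$. Then, for a constant $C_0\ge50$,*
$$4n(\alpha'-\alpha)+2\operatorname{Re}\langle x,\rho_1g_B(x)\rangle\le2\lambda_m\|B\|\,\alpha+\frac{C_0m^3}{n}.\tag{6}$$

The second term on the left is the rate of change of the infidelity when $x$ moves with velocity $-g_B(x)$. Rounds applied at rate $4n$ therefore make the remaining registers follow this motion.

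To prove (6), let $B$ act on the first $m$ registers and define
$$R=\frac{I+B}2,\qquad J=\sum_{i\le m}q_i,\qquad Q'=\frac1{n-m}\sum_{i>m}q_i.$$
By symmetry, $\alpha'=\langle RQ'\rangle+\langle K_0QK_0\rangle$. We use the identities
$$Q'=Q-\frac{J-mQ'}n,\qquad K_0QK_0=\tfrac12\{K_0^2,Q\}-\tfrac12[K_0,[K_0,Q]].$$
The operators $R$ and $Q'$ commute. In a symmetric state, $\langle\{R+K_0^2,Q\}\rangle=2\alpha$ and $\langle J-mQ'\rangle=0$. It follows that
$$4n(\alpha'-\alpha)=-\langle\{B,J-mQ'\}\rangle-2n\langle[K_0,[K_0,Q]]\rangle.\tag{7}$$

Write $K_0=\sum_jc_j\hat B^j$. Since $\sum_jj|c_j|\beta^{j-1}<\infty$, we have $\|[K_0,X]\|=O(\|[\hat B,X]\|)$ for every $X$. The maps $[K_0,\cdot]$ and $[\hat B,\cdot]$ commute, so
$$\|[K_0,[K_0,Q]]\|=O\big(\|[\hat B,[\hat B,Q]]\|\big).$$
The commutator $[B_S,Q]$ acts only on $S$ and has norm at most $2m/n$. Two random tuples intersect with probability at most $m^2/n$. The last term of (7) is therefore $O(m^3/n)$.

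Lemma 1 in Appendix A shows that
$$2\operatorname{Re}\langle x,\rho_1g_B(x)\rangle-\langle\{B,J-mQ'\}\rangle\le2\lambda_m\|B\|\alpha+O(m^2/n).\tag{8}$$
Together with (7), this proves Result 1.

### 3.3 Single gradient descent step

During the algorithm the number of registers is random but known. A *supply* is a family of unnormalized symmetric states $\sigma_n$ on $n\ge1$ registers, together with a failure event carrying the remaining probability. Set $\gamma=5C_0p^2$ and define its error relative to $x$ by
$$\Phi(x)=\Pr[\text{failure}]+\sum_n\operatorname{tr}\Big[\sigma_n\Big(Q_x+\frac\gamma n\Big)\Big].\tag{9}$$
This bounds the infidelity of one output register. The term $\gamma/n$ accounts for the error that later rounds will create.

**Result 2 (Single gradient descent step).** *Let $\eta|\nabla f(x)|\le1/2$, and let $x^+$ be the result of one step (4) from $x$. There is a procedure, independent of $x$, that transforms any supply so that*
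$$\Phi_{\rm out}(x^+)\le\big(1+2\lambda_p\Lambda\eta+Cp^5\Lambda^2\eta^2\big)\,\Phi_{\rm in}(x).\tag{10}$$

We distinguish two cases at the threshold $\eta_*=1/(200p^2\Lambda)$.

**Small steps.** Let $\eta\le\eta_*$, and put
$$L=\Lambda/\beta,\qquad\bar A=A/L,\qquad\chi=80p^2L\eta\le\tfrac12.$$
A *word of order $k$* is an operator on $kp$ registers which, up to a sign, is a product of $k$ factors $\bar A$, each acting on some $p$ of the registers. Every word has norm at most $\beta$.

Lemma 3 in Appendix B constructs weights $a_W(s)\ge0$, independent of $x$, such that the equation
$$\dot x_s=-\sum_Wa_W(s)\,g_W(x_s),\qquad x_0=x,\tag{11}$$
gives exactly $x_\eta=x^+$. The only word of order one that occurs is $\bar A$, with weight $L$. The words of order $k$ have total weight at most $L\chi^{k-1}/k^3$.

The procedure runs a classical clock from $s=0$ to $s=\eta$. When $n$ registers are present, it selects each word $W$ at Poisson rate $4na_W(s)$. If $W$ acts on $m$ registers and $n\ge50m$, it performs a loss round for $(W+W^{\mathsf T})/2$. Otherwise it does nothing.

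The total rate is bounded, so the states $\sigma_n$ obey a linear differential equation and we may differentiate $\Phi(x_s)$. Condition on having $n$ registers with infidelity $\alpha$. The word $W$ contributes through its rounds and through its term in (11). This contribution is at most
$$a_W(s)\Big(2\beta\lambda_m\alpha+\frac{C_0m^3}n+\frac{4.1\,m\gamma}n\Big).\tag{12}$$
For $n\ge50m$, this follows from (6) and
$$4n\Big(\frac1{n-m}-\frac1n\Big)\le\frac{4.1\,m}n.$$
For $n<50m$, only the motion of $x_s$ contributes. It gives at most $a_Wm\le50a_Wm^2/n$, so (12) holds again.

For $W=\bar A$ we have $m=p$, $C_0p^3=0.2p\gamma$ and $2\beta\lambda_p\ge4.3p$. Hence (12) is at most $2\lambda_p\Lambda(\alpha+\gamma/n)$. For a word of order $k\ge2$ it is at most $6k^3p\,a_W(\alpha+\gamma/n)$. Summing over words and averaging over $n$ gives
$$\frac{d}{ds}\Phi(x_s)\le\big(2\lambda_p\Lambda+12pL\chi\big)\Phi(x_s).$$
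The coefficient times $\eta$ is less than one. Thus $\Phi$ grows by a factor of at most $1+2\lambda_p\Lambda\eta+O(p^3\Lambda^2\eta^2)$, which proves (10) in this case.

**Large steps.** Let $\eta>\eta_*$. We take one small step in a space of twice the dimension and then apply a linear filter.

Append a qubit in state $|0\rangle$ to each register. Let $|w\rangle$ be the uniform superposition of the $p$-bit strings of weight one, and define
$$\tilde A=\big(|w\rangle\langle0^p|+|0^p\rangle\langle w|\big)\otimes A.$$
Then $\|\tilde A\|\le\Lambda$. Its polynomial takes the value $p^{-1/2}\langle z_1,\nabla f(z_0)\rangle$ at $|0\rangle z_0+|1\rangle z_1$. A step of size $\eta_*$ for $\tilde A$ therefore takes $|0\rangle x$ to the unit vector
$$y\propto|0\rangle x-\epsilon\,|1\rangle\,\eta\nabla f(x),\qquad\epsilon=\frac{\eta_*}{\sqrt p\,\eta}<1.$$
We perform this step as above, which multiplies $\Phi$ by $O(1)$.

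Next, measure $\Pi=|e\rangle\langle e|\otimes I$ on every register, where $|e\rangle\propto\epsilon|0\rangle+|1\rangle$. We have $\Pi y=\sqrt P\,|e\rangle x^+$ with
$$P=\frac{\epsilon^2|x-\eta\nabla f(x)|^2}{(1+\epsilon^2)(1+\epsilon^2\eta^2|\nabla f(x)|^2)}\ge P_0:=\frac{\epsilon^2}{10}.$$
Let $Z=\sum_i\Pi_i$ be the number of registers that pass. If $Z<P_0n/2$, declare failure. Otherwise keep these registers and remove their extra qubits. Their state is symmetric.

Condition on $n$, and let $G=nQ_y$. The projector $|e\rangle\langle e|\otimes(I-x^+x^{+\mathsf T})$ annihilates $y$, so it is at most $I-yy^{\mathsf T}$. The expected number of passing registers orthogonal to $x^+$ is thus at most $\langle G\rangle$. Successful runs consequently contribute at most $2(\langle G\rangle+\gamma)/(P_0n)$ to the new error.

To bound the failure probability, take $q=I-yy^{\mathsf T}$ and write
$$\Pi-PI=vy^{\mathsf T}+yv^{\mathsf T}+q(\Pi-PI)q,\qquad v=q\Pi y,\quad|v|\le\sqrt P.$$
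By (A.1) below, $\sum_i(vy^{\mathsf T})_i$ maps the sector $G=k-1$ to the sector $G=k$ with norm at most $\sqrt{Pnk}$. The sum of the last terms preserves the sector $G=k$ and has norm at most $k$ there.

For a symmetric unit vector $\psi$, let $\psi'$ be its part with $G\le Pn$. These bounds and Markov's inequality give
$$\|(Z-Pn)\psi'\|\le3\sqrt{Pn(\langle G\rangle+1)},\qquad\|\psi-\psi'\|^2\le\frac{\langle G\rangle}{Pn}.$$
Hence $\Pr[Z<Pn/2]\le49(\langle G\rangle+1)/(Pn)$, and the same holds for mixtures. The filter therefore multiplies $\Phi$ by at most $51/P_0=O(p^5\Lambda^2\eta^2)$. This completes the proof of Result 2.

### 3.4 Multiple steps

Result 2 holds for entangled supplies, so the steps can be composed directly.

**Result 3 (Multiple gradient steps).** *For every admissible schedule and every $0<\delta<1$, Problem 1 can be solved with*
$$n_0=O\Big(\frac{p^2}{\delta^2}\prod_{t<T}\big(1+2\lambda_p\Lambda\eta_t+Cp^5\Lambda^2\eta_t^2\big)\Big)$$
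*copies of the initial state. The algorithm makes $\tilde O(s_An_0)$ queries to Oracles 2 and 3 and uses $\tilde O\big(n_0(n_0+s_A)\log N\big)$ further quantum gates. Here $\tilde O$ hides factors polylogarithmic in $s_An_0$.*

The initial supply $|x^{(0)}\rangle^{\otimes n_0}$ has $\Phi=\gamma/n_0$. Choose $n_0$ to be $2\gamma/\delta^2$ times the displayed product, rounded up. After $T$ applications of Result 2 we have $\Phi(x^{(T)})\le\delta^2/2$. We output one register, or an arbitrary state after a failure.

A round on $m$ registers removes $m$ registers. In every run, the values of $m$ therefore sum to at most $n_0$. Implement each round to diamond-norm error $\delta^2/(2n_0)$. This increases the final infidelity by at most $\delta^2/2$, and summing the costs in Lemma 2 gives the stated bounds. For $C$ large enough, each large step contributes a factor of at least two to $n_0$. There are thus at most $\log_2n_0$ filters, each using $O(n_0)$ gates. This proves Result 3.

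For example, steps $\eta_t\le1/(2p\Lambda)$ never require more than $O(p^2(C'p^3)^T/\delta^2)$ copies, with $C'$ absolute. Using only the word $\bar A$ simulates the continuous gradient flow for time $\tau$ with $O(p^2e^{2\lambda_p\Lambda\tau}/\delta^2)$ copies.

## 4. Lower bound on the number of copies

Constants in this section and in Appendix C may depend on $p$.

**Result 4 (Lower bound).** *For every $p\ge2$ there are $c_p,\delta_p>0$ with the following property. Let the step size be a constant $\eta\le1/(2p\Lambda)$, with $p\Lambda\eta T\ge1$, and let $\delta\le\delta_p$. There is a matrix $A$ with $\|A\|=\Lambda$ and $s_A\le p^2$ for which every algorithm solving Problem 1 needs at least*
$$c_p\,\frac{(1+\lambda_p\Lambda\eta)^{2T}}{\delta^2}$$
*copies. This holds even if the algorithm knows $A$ and uses arbitrarily many gates. One may take $\log N=O(\Lambda\tau+\log(1/\delta))$.*

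Rescale so that $\Lambda=1$. We work in $\mathbb R^2\oplus\mathbb R^M$ and write $e_0,e_1$ for the basis of $\mathbb R^2$. Lemma 4 in Appendix C provides a matrix $A$, numbers $|\theta_0|\le1$ and $\mu\in[1+\lambda_p\eta,1+2\lambda_p\eta]$, and an interval $\mathcal I\subset[c,1/10]$ of length at least $c\mu^{-T}$. For $\omega\in\mathcal I$ and any unit vector $r\in\mathbb R^M$, the iteration takes
$$x^{(0)}\propto e_0+\theta_0e_1+\sqrt\omega\,r\quad\text{to}\quad x^{(T)}\propto e_0+\theta_Te_1+\sqrt{\omega_T}\,r,\tag{13}$$
where
$$|\theta_T|\le1,\qquad\omega_T\le\frac1{10},\qquad\frac{d\theta_T}{d\omega}\ge c\mu^T.\tag{14}$$
None of these scalars depends on $r$ or $M$. We show that for random $r$, the copies reveal $\omega$ only through classical coin flips.

Let $C_*$ be a large constant. For $\delta_p$ small enough, we can choose $\omega_\pm\in\mathcal I$ at distance $C_*\delta\mu^{-T}$. Their final coordinates $\theta_\pm$ differ by at least $cC_*\delta$. Suppose that a channel solves Problem 1 with $n\le n_*:=c_p\mu^{2T}/\delta^2$ copies. Choose the least $M\ge4n_*^2/\delta^4$ for which $M+2$ is a power of two.

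Write $x^{(0)}=\sqrt{1-w}\,e+\sqrt w\,r$. Here $e$ is a fixed unit vector in $\mathbb R^2$ and $w=\omega/(1+\theta_0^2+\omega)$. Let the entries of $r$ be independent uniform signs divided by $\sqrt M$.

Expand $(x^{(0)})^{\otimes n}$ in strings whose letters are $e$ and the basis vectors of $\mathbb R^M$. Delete the strings in which a letter from $\mathbb R^M$ repeats. The deleted part has squared norm at most $n^2/M$, so the density matrix changes by at most $\delta^2$ in trace norm.

Averaging over the signs removes all coherence between remaining strings with different sets of letters from $\mathbb R^M$. The averaged state is therefore
$$\sum_kb_w(k)\,\varsigma_k,\qquad b_w(k)=\binom nkw^k(1-w)^{n-k},$$
where $\varsigma_k\ge0$ is independent of $w$ and $\operatorname{tr}\varsigma_k\ge1-n^2/M\ge0.9$.

The values $w_\pm$ are bounded away from $0$ and $1$, and $n(w_+-w_-)^2\le c_pC_*^2$. For small $c_p$, Pinsker's inequality shows that the two binomial distributions have total variation distance at most $1/2$. Let $\sigma$ be the image under the channel of their common part,
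$$\sum_k\min\{b_{w_+}(k),b_{w_-}(k)\}\,\varsigma_k.$$
Then $\operatorname{tr}\sigma\ge0.45$. If $\rho_\pm$ are the actual outputs averaged over $r$, every operator $0\le X\le I$ satisfies
$$\operatorname{tr}X\sigma\le\operatorname{tr}X\rho_\pm+\delta^2.\tag{15}$$

First take $X$ to be the projector onto $\mathbb R^M$. By (14), the right side of (15) is at most $0.1+\delta+\delta^2\le0.2$. Hence $\sigma$ has weight at least $1/4$ on the span of $e_0,e_1$.

Next let $X_\pm$ be the projector onto $e_1-\theta_\pm e_0$. It annihilates the corresponding target for every $r$, so (15) gives $\operatorname{tr}X_\pm\sigma\le2\delta^2$. On the span of $e_0,e_1$, the least eigenvalue of $X_++X_-$ is one minus the absolute cosine of the angle between these two lines. This is at least $c'C_*^2\delta^2$. We conclude that
$$\tfrac14c'C_*^2\delta^2\le\operatorname{tr}(X_++X_-)\sigma\le4\delta^2,$$
which is false for large $C_*$. Fixing $C_*$ first, and then $\delta_p$ and $c_p$, proves Result 4.

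The inequalities $z-z^2/2\le\log(1+z)\le z$ now combine Results 3 and 4.

**Result 5 (Copy complexity).** *Fix $p\ge2$, and let $\eta,T,\delta$ be as in Result 4. If $\Lambda^2\eta^2T=O(1)$, the worst-case number of copies needed for Problem 1 is*
$$\Theta\big(e^{2\lambda_p\Lambda\tau}/\delta^2\big).$$

## 5. Discussion and conclusion

For fixed degree and small steps, we have determined the copy complexity of quantum gradient descent up to a constant factor. Dividing a trajectory into more steps does not make it more expensive. The worst-case exponential dependence on the total step length is unavoidable, and its rate is twice the largest curvature permitted by $\|A\|\le\Lambda$.

We have not treated Newton's method. For homogeneous $f$ the Hessian satisfies $Hx=(2p-1)\nabla f(x)$. Whenever $H$ is invertible, the Newton direction is therefore radial and disappears on normalization. This was observed for $p=1$ in [1].

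Three questions are not settled by our results. For steps of order $1/(p\Lambda)$, the upper bound costs $O(p^3)$ per step while the lower bound gives only a constant. The hard trajectories pass near a saddle, so a promise of local convexity may allow a better dependence on $\tau$. Finally, Result 4 counts copies and does not apply to algorithms that can invert the preparation circuit.

## Appendix A. Analysis and implementation of a loss round

**Lemma 1.** *Inequality (8) holds under the hypotheses of Result 1.*

*Proof.* By linearity, consider a unit vector $\psi\in\operatorname{Sym}^n(\mathbb C^N)$. Let $F_k=\operatorname{Sym}^k(x^\perp)$. As in [11], identify $\bigoplus_{k\le n}F_k$ isometrically with $\operatorname{Sym}^n(\mathbb C^N)$ through
$$\psi_k\longmapsto\binom nk^{-1/2}\sum_{|S|=k}(\psi_k)_S\otimes(x^{\otimes(n-k)})_{S^c}.$$
Then $\alpha=\sum_k\alpha_k\|\psi_k\|^2$, where $\alpha_k=k/n$.

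Splitting off the first $m$ registers represents $\psi$ as a vector $u$ in
$$\Big(\bigoplus_{j\le m}F_j\Big)\otimes\Big(\bigoplus_{r\le n}F_r\Big).$$
Using $F_k\subset F_j\otimes F_{k-j}$, its component in $F_j\otimes F_{k-j}$ is $\sqrt{H_k(j)}\,\psi_k$, where
$$H_k(j)=\binom mj\binom{n-m}{k-j}\Big/\binom nk.$$
This hypergeometric distribution has mean $m\alpha_k$ and variance at most $m\alpha_k(1-\alpha_k)$. Splitting off one register instead shows that, for $w\perp x$ and symmetric $\psi'$,
$$\Big\langle\psi',\sum_i(wx^{\mathsf T})_i\psi\Big\rangle=\sum_k\sqrt{k(n-k+1)}\,\langle\psi'_k,w\otimes\psi_{k-1}\rangle.\tag{A.1}$$

Put $\nu=n/(n-m)$ and define three further vectors.

- The vector $v=(J-mQ')u$ has component $\nu(j-m\alpha_k)\sqrt{H_k(j)}\,\psi_k$ in $F_j\otimes F_{k-j}$.
- The vector $u_0$ has components $\psi_k$ in $F_0\otimes F_k$, and no others.
- The vector $v_0$ has components $n^{-1}\sqrt{mk(n-k+1)}\,\psi_k$ in $F_1\otimes F_{k-1}$, and no others.

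Compress $B$ to $\operatorname{Sym}^m(\mathbb C^N)$ and let it act on the first factor. By (3), the $F_1$ component of $Bx^{\otimes m}$ is $g_B(x)/\sqrt m$. By (A.1), the left side of (8) is therefore
$$2\operatorname{Re}\big(\langle v_0,Bu_0\rangle-\langle v,Bu\rangle\big)=-2\operatorname{Re}\langle v_0,B(u-u_0)\rangle-2\operatorname{Re}\langle v-v_0,Bu\rangle.\tag{A.2}$$
The two terms will give the two summands of $\lambda_m$.

Let $h_k=\sqrt{H_k(0)}$. For $k\le n-m$ we have $h_k\ge(1-\nu\alpha_k)^{m/2}$. Since $m\ge2$, Bernoulli's inequality gives
$$1-\nu m\alpha_k/2\le h_k\le1.\tag{A.3}$$
For larger $k$ the left side is negative, so (A.3) holds for all $k$. Thus
$$\|u-u_0\|^2=\sum_k2(1-h_k)\|\psi_k\|^2\le\nu m\alpha,\qquad\|v_0\|^2\le m\alpha.$$
Since $\nu=1+O(m/n)$, the first term on the right of (A.2) is at most $2m\|B\|\alpha+O(m^2/n)$.

For the second term, let $Y_k\|\psi_k\|^2$ be the squared norm of the part of $v-v_0$ with $j+r=k$. This part vanishes for $k=0$. For $k\ge1$, the identity $H_k(1)=h_{k-1}^2\,mk/(n-k+1)$ and the variance bound give
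$$Y_k\le m\alpha_k\Big[\nu^2(1-\alpha_k)+1-\alpha_k+\frac1n-2\nu(1-m\alpha_k)h_{k-1}\Big].$$
By (A.3), $(1-m\alpha_k)h_{k-1}\ge1-\nu m\alpha_k/2-m\alpha_k$. The bracket is therefore at most
$$(\nu-1)^2+\frac1n+\alpha_k\big(\nu^2m+2\nu m-\nu^2-1\big)=(3m-2)\alpha_k+O(m^2/n).$$

Let $\Omega$ multiply the summand $F_r$ of the second factor by $(r+m)/n$. It commutes with $B$. On components with $j+r=k$, its value lies between $\alpha_k$ and $\alpha_k+m/n$. Hence
$$\|\Omega^{-1/2}(v-v_0)\|^2\le(3m^2-2m)\big(\alpha+O(m/n)\big),\qquad\|\Omega^{1/2}u\|^2\le\alpha+m/n.$$
By Cauchy–Schwarz, the second term on the right of (A.2) is at most $2\sqrt{3m^2-2m}\,\|B\|\alpha+O(m^2/n)$. Adding the two bounds proves (8). ∎

A unitary *block-encodes* $X$ if $X$ is its block with the ancillas in state zero. We use the following results of [14].

1. Oracles 2 and 3 block-encode $A/(s_A\Lambda)$ to error $\epsilon$ with $O(1)$ queries and $O(p\log N+\operatorname{polylog}(s_A/\epsilon))$ gates.
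2. If $X$ is block-encoded, $\Gamma\ge1$ and $\|\Gamma X\|\le9/10$, then $O(\Gamma\log(\Gamma/\epsilon))$ uses block-encode $\Gamma X$ to error $\epsilon$.
3. Block encodings can be multiplied and combined linearly. A linear combination is divided by the sum of the absolute values of its coefficients.
4. If a known positive constant times an isometry is block-encoded to error $\epsilon$, then $O(1)$ uses implement the isometry to error $O(\epsilon)$.

**Lemma 2.** *Let $B$ be the symmetric part of a word of order $k$ in $A$ or $\tilde A$, and let $m=kp$. A loss round for $B$ on $n$ registers can be implemented to error $\epsilon$ with $O(ks_A)$ queries and $O(m(n+s_A)\log N)$ gates, up to factors polylogarithmic in $ns_A/\epsilon$.*

*Proof.* Facts 1–3 block-encode $\bar A$ with $\tilde O(s_A)$ queries, and $B$ with $\tilde O(ks_A)$ queries. For $\tilde A$, each factor is tensored with a known $p$-qubit operator, at a cost of $\tilde O(p)$ gates.

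A uniform tuple is moved to the first $m$ positions by swapping, for $i=1,\dots,m$, position $i$ with a uniform position in $\{i,\dots,n\}$. Doing this coherently takes $\tilde O(nm\log N)$ gates. It yields block encodings of $\hat B$ and of $B_S$ controlled on $S$.

The Taylor coefficients of $\sqrt{1\pm z}$ have absolute sum $2$. Since $\|B\|\le\beta$, the series can be truncated at degree $O(\log(1/\epsilon))$. Fact 3 then block-encodes a constant multiple of the isometry $|0\rangle K_0+\sum_S|S\rangle K_S$. Apply Fact 4, measure the label and discard the registers. Internal errors that are inverse polynomial in $ns_A/\epsilon$ suffice throughout. ∎

## Appendix B. A finite gradient step as a gradient flow

**Lemma 3.** *Let $\eta\le\eta_*$. There are continuous weights $a_W(s)\ge0$ on $[0,\eta]$ such that (11) gives $x_\eta=x^+$ for every real unit vector $x$. The only word of order one that occurs is $\bar A$, with weight $L$. The total weight of order $k$ is at most*
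$$M_k(s)=\frac{L\,\big(40p^2L(\eta+s)\big)^{k-1}}{k^3}\le\frac{L\chi^{k-1}}{k^3}.$$

*Proof.* We construct a function $\phi_s=\sum_Wa_W(s)E_W$ on the sphere that solves
$$\partial_s\phi=\phi^2+\big|\tfrac12\operatorname{grad}\phi\big|^2,\qquad\phi_0=\frac{1-(1-p\eta E_A)^{1/p}}{\eta}.\tag{B.1}$$

By the binomial series, $\phi_0=\sum_{k\ge1}\kappa_k(p\eta)^{k-1}E_A^k$ with $\kappa_1=1$ and $0\le\kappa_k\le1/k$. Since $E_A^k=L^kE_{\bar A^{\otimes k}}$, the initial weight of order $k$ is at most $L(pL\eta)^{k-1}/k$.

Let $W,W'$ be words of orders $i,j$, on $m=ip$ and $m'=jp$ registers. Formula (3) gives
$$E_WE_{W'}+\langle g_W,g_{W'}\rangle=(1-mm')E_{W\otimes W'}+\sum_{a\le m,\ b\le m'}E_{X_{ab}}.\tag{B.2}$$
Here $X_{ab}$ is the product of the symmetric parts of $W$ and $W'$, with register $a$ of the first identified with register $b$ of the second, and with one idle register added. It is an average of four words of order $i+j$. Because words include a sign, (B.2) is a nonnegative combination of words of order $i+j$, with total weight at most $2p^2ij$.

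Substituting (B.2) into the integral form of (B.1) defines the weights order by order. We do not cancel words of opposite sign. At order one the weight stays equal to $L$. By induction, the weight of order $k\ge2$ is at most
$$\frac{L(pL\eta)^{k-1}}k+2p^2\int_0^s\sum_{i+j=k}ij\,M_i(s')M_j(s')\,ds'\le\Big(\frac4{40}+\frac{28}{40}\Big)M_k(s).\tag{B.3}$$
We used $k^2/40^{k-1}\le4/40$, $\sum_{i+j=k}(ij)^{-2}\le7/k^2$ and $k/(k-1)\le2$.

Derivatives of $E_W$ of any fixed order grow only polynomially with the order of $W$, while the weights decay geometrically. The series may therefore be differentiated termwise, and it solves (B.1).

We now use the method of characteristics [15]. For $z\ne0$, put $\hat z=z/|z|$ and $F_s(z)=\frac12|z|^2\phi_s(\hat z)$. Then
$$\nabla F_s(z)=|z|\big(\phi_s(\hat z)\,\hat z+\tfrac12\operatorname{grad}\phi_s(\hat z)\big),\qquad\partial_sF=\tfrac12|\nabla F|^2.$$
Let $\dot z_s=-\nabla F_s(z_s)$ with $z_0=x$. This solution never vanishes, since $|\nabla F_s(z)|/|z|$ is bounded. Its direction $\hat z_s$ solves (11). Moreover,
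$$\frac d{ds}\nabla F_s(z_s)=\nabla\partial_sF-(\nabla^2F)\nabla F=0,$$
so $z_s$ moves with constant velocity. The initial condition in (B.1) then gives
$$z_\eta=x-\eta\nabla F_0(x)=(1-p\eta E_A)^{1/p-1}\big[(1-p\eta E_A)x-\eta g_A(x)\big].$$
The bracket equals $x-\eta\nabla f(x)$ and its prefactor is positive. Hence $x_\eta=x^+$. ∎

The classical controller need not list the words. It can propose order $k$ at rate $4nM_k(s)$ and choose a term on the left of (B.3) with probability equal to its share of $M_k(s)$. It generates the two subwords recursively and rejects with the remaining probability. This produces exactly the rates $4na_W(s)$.

## Appendix C. Trajectories for the lower bound

**Lemma 4.** *Let $\eta\le1/(2p)$ and $p\eta T\ge1$. There are $|\theta_0|\le1$, $\mu\in[1+\lambda_p\eta,1+2\lambda_p\eta]$ and an interval $\mathcal I\subset[c,1/10]$ of length at least $c\mu^{-T}$ with the following property. For every $M$, some $p^2$-sparse symmetric matrix of norm one on $(\mathbb R^2\oplus\mathbb R^M)^{\otimes p}$ satisfies (13) and (14), with $\theta_T,\omega_T$ independent of $r$ and $M$.*

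*Proof.* Let $|j\rangle$ be the normalized symmetrization of $e_1^{\otimes j}\otimes e_0^{\otimes(p-j)}$. For a unit vector $r\in\mathbb R^M$, let $|j,r\rangle$ be that of $r\otimes e_1^{\otimes j}\otimes e_0^{\otimes(p-1-j)}$. Put
$$a=\frac p{\sqrt{3p^2-2p}}\le\frac1{\sqrt2},\qquad b=\sqrt{1-a^2}.$$
Define $A|1\rangle=-|1\rangle$, and let $A$ act as
$$\begin{pmatrix}a&-b\\-b&-a\end{pmatrix}\ \text{on }(|0\rangle,|2\rangle),\qquad\frac15\begin{pmatrix}4&-3\\-3&-4\end{pmatrix}\ \text{on }(|0,r\rangle,|1,r\rangle)\ \text{for every }r.$$
Set $A=0$ on the orthogonal complement. Then $\|A\|=1$, and each row has at most $p^2$ nonzero entries.

The polynomial is invariant under orthogonal maps of $\mathbb R^M$, so the iteration preserves the span of $e_0,e_1,r$. At $z=z_0e_0+z_1e_1+z_2r$, expansion gives
$$2f=az_0^{2p}-(\lambda_p-pa)z_0^{2p-2}z_1^2+\tfrac45pz_0^{2p-2}z_2^2-2d\,z_0^{2p-3}z_1z_2^2+\cdots,$$
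where $d=\frac35p\sqrt{p-1}$. The omitted terms are multiples of $z_0^{2p-4}z_1^4$ and $z_0^{2p-4}z_1^2z_2^2$.

Use the coordinates $\theta=z_1/z_0$ and $\omega=(z_2/z_0)^2$. With $z_0=1$ and $\eta'=\eta(1+\theta^2+\omega)^{1-p}$, one step is
$$\theta^+=\frac{\theta-\eta'\partial_1f}{1-\eta'\partial_0f},\qquad\omega^+=\omega\Big(\frac{1-\eta'\partial_2f/z_2}{1-\eta'\partial_0f}\Big)^2.$$
Near the origin the fraction in parentheses is positive. Define
$$h=\frac\eta{1-\eta pa}\in[\eta,2\eta],\qquad\mu=1+h\lambda_p,\qquad\zeta=\big(1-hp(\tfrac45-a)\big)^2.$$
The linear part of the step is $\theta^+=\mu\theta+hd\,\omega$ and $\omega^+=\zeta\omega$. Here $1-\zeta=\Theta(h)$.

Put $\kappa=hd/(\mu-\zeta)=\Theta(1)$ and $\xi=\theta+\kappa\omega$. Then
$$\xi^+=\mu\xi+hR_1(\xi,\omega),\qquad\omega^+=\omega\big(\zeta+hR_2(\xi,\omega)\big).\tag{C.1}$$
The functions $R_1,R_2$ are smooth near the origin, uniformly in $\eta\in[0,1/(2p)]$. At the origin, $R_1$, $\nabla R_1$ and $R_2$ vanish.

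Fix a small constant $\ell$ and consider the box $|\xi|\le\ell$, $0\le\omega\le3\ell/\kappa$. In this box,
$$\omega^+\le(1-ch)\omega,\qquad|\xi^+-\mu\xi|=O\big(h(\xi^2+\omega^2)\big).\tag{C.2}$$
In particular, $\xi=\pm\ell$ implies $\pm\xi^+>\ell$.

Take $\theta_0=-2\ell$ and let the initial $\omega$ range over $[\ell/\kappa,3\ell/\kappa]$. Then $\xi_0$ runs from $-\ell$ to $\ell$. Apply the intermediate value theorem once per step. This gives a subinterval $\mathcal I$ on which all iterates up to time $T$ lie in the box and $\xi_T$ runs from $-\ell$ to $\ell$.

On these trajectories, (C.2) gives $h\sum_{t<T}\omega_t=O(\ell)$ and
$$|\xi_{t+1}|-|\xi_t|\ge\tfrac12h\lambda_p|\xi_t|-O(h\omega_t^2).$$
Summing the latter inequality gives $h\sum_{t<T}|\xi_t|=O(\ell)$.

The Jacobian of (C.1) at step $t$ is $\operatorname{diag}(\mu,\zeta)+O(h(|\xi_t|+\omega_t))$. The errors have total norm $O(\ell)$, so the product of the Jacobians is
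$$\operatorname{diag}(\mu^T,\zeta^T)+O(\ell\mu^T).$$
The initial tangent vector is $(\kappa,1)$. Therefore
$$\frac{d\xi_T}{d\omega}=\mu^T\big(\kappa+O(\ell)\big),\qquad\frac{d\theta_T}{d\omega}=\kappa(\mu^T-\zeta^T)+O(\ell\mu^T).$$
For small $\ell$, the first formula gives $|\mathcal I|\ge\ell/(\kappa\mu^T)$. Since $\mu^T\ge1+\lambda_p\eta T\ge3$, the second gives $d\theta_T/d\omega\ge\kappa\mu^T/3$. The remaining bounds hold because the trajectories stay in the box. ∎
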